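# Asymptotically Exact Mistake Bounds for Byzantine Agreement with Feedback under Probabilistic Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Accurate Byzantine Agreement (ABA), $n$ processes, at most $f<n/3$ of them faulty, make $T$ binary decisions and learn after each one whether it was correct. Suppose that every non-faulty process independently proposes the correct value with probability at least $1/2+d$. Garg, Bridgman and Balasubramanian showed that mistakes are unlikely when the fault ratio $r=f/(n-f)$ is below $2d$, and they asked for lower bounds and optimal policies.

We determine asymptotically the least expected number of mistakes of a deterministic algorithm beyond this threshold. The faulty set is fixed in advance, and its members see the correct value and all proposals. Let $m=\ln(1+r)/\ln(1+2d)$ and $\Lambda=\ln(4nd^2/\ln T)$. If $d$ and $r$ are fixed, $m$ is not an integer, and $n,T\to\infty$ with $\ln T=o(n)$, the optimum tends to $\lfloor m\rfloor$. If $m,\Lambda\to\infty$ and $T\ge m^3$, the optimum is asymptotic to an explicit function of $m$ and $\Lambda$. This function equals $m$ when $\Lambda\ge m\ln2$ and $(1+o(1))m^2/(2\Lambda)$ when $\Lambda=o(m)$. In both regimes, randomization asymptotically saves at most a factor of two. In the second regime, allowing corruptions during the execution raises the optimum to $\Theta(m^2)$.

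**Keywords:** Byzantine Agreement, Lower Bounds, Binomial Weights, Reverse Hypercontractivity

## 1 Introduction

A distributed system often has to act on observations that are only slightly better than guesses. If there are many independent observers, a majority vote is nevertheless almost always right. A small coalition of compromised processes can destroy this effect by cancelling the slight advantage of the others. Feedback offers a defense, because each wrong decision reveals who voted for it. However, almost half of the non-faulty processes voted for it too, and the coalition can behave well for as long as it likes between attacks. How many wrong decisions must such a system accept?

This question belongs to the *probabilistic accuracy* model of the ABA problem, introduced in [GBB11]. Each non-faulty process is accurate with probability at least $1/2+d$. Theorem 4 of that paper bounds the probability of a mistake when the fault ratio $r$ is less than $2d$. Its Theorem 5 shows that weight updates shift weight to the non-faulty processes, provided that the faulty ones are less accurate. A strategic coalition need not satisfy this assumption. The paper closes by asking for lower bounds, for other update rules, and for optimal policies.

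In this paper, we address all three questions for probabilistic accuracy. Our main result is a lower bound against all algorithms. The faulty processes vote so that the whole system looks like a collection of fair coins. They cannot do this forever, since some non-faulty processes build up records too good to imitate. The adversary then waits for iterations in which these few processes happen to vote badly. An additive update rule with binomial weights matches the resulting bound, including its leading constant.

The threshold $r=2d$ for a single decision is known in distributed detection. Marano, Matta and Tong [MMT09] determined the fraction of Byzantine sensors that can make the reports uninformative. Later work, such as [ABKT15], combines reports over time against specified attack models. Malicious experts who attack a fixed multiplicative weights forecaster are studied in [EKLP20, BPZ20]. We optimize over both the algorithm and the adversary. The usual margin analysis of multiplicative updates [Lit88] gives $O(r/d^2)$ mistakes in our setting. When $m,\Lambda\to\infty$ and $T\ge m^3$, we show that the optimum is $o(r^2/d^2)$.

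The closest statistical result is due to Luo and Gao [LG24]. They show that, from $n$ samples, a contaminated shifted Gaussian can be told from an unshifted one when the shift has order $1/\sqrt{\log n}$, and not when it is much smaller. They use a tail count for the test and a truncation for the lower bound. Our logarithmic factor has the same origin. The additional difficulty here is that the adversary acts online, has to cause actual mistakes, and chooses which iterations become evidence. Biasing the evidence against good processes by such a choice also appears in the scheduling attack discussed in [HPZ22]. Separations between oblivious and adaptive contamination in one-shot testing appear in [CHL+23].

We use several known tools. Binomial weights come from [Fre95, CFHW96], and the union bound over mistake times is a sample compression argument [LW86]. Steering an observer's posterior is a standard device in repeated games [AM95]. To show that the timing of the attacks reveals too little to help the algorithm, we use Borell's reverse hypercontractive inequality [Bor82].

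Our contributions are listed below. They assume $n\ge3f+1$ and an adversary that sees the correct value and all proposals. We write $m$ and $\Lambda$ as in the abstract.

- *Fixed Advantage*: Fix $d$ and $r$ with $m$ not an integer, and let $n,T\to\infty$ with $\ln T=o(n)$. Against a static faulty set, the best deterministic algorithm makes $\lfloor m\rfloor+o(1)$ expected mistakes. Thus $r=2d$ is the first of a sequence of thresholds $r=(1+2d)^k-1$, each of which costs one more mistake.
- *Weak Advantage*: Let $m,\Lambda\to\infty$ and $T\ge m^3$. Against a static faulty set, the deterministic optimum is $(1+o(1))K^*$, where $K^*=\Theta(m+m^2/\Lambda)$ is defined in (1). In both regimes, half of the lower bound holds for randomized algorithms.
- *Growing Faulty Sets*: In the weak advantage regime, the optimum becomes $\Theta(m^2)$ if processes can be corrupted during the execution. This exceeds the static optimum by an unbounded factor.

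## 2 Model and Definitions

As in [GBB11], the processes $P_1,\dots,P_n$ communicate synchronously over a complete and reliable network. At most $f$ of them are Byzantine, and $n\ge3f+1$. We write the two values as $+1$ and $-1$, and put $\delta=2d\in(0,1)$. Except in Section 6, the faulty set is *static*: the adversary chooses it before the first iteration.

Iteration $t$ proceeds as follows.

1. The adversary chooses the correct value $y_t$.
2. Each non-faulty $P_i$ receives the proposal $y_tZ_{i,t}$. Given the past and $y_t$, the signs $Z_{i,t}$ are independent, and each is $+1$ with probability at least $1/2+d$. The adversary may choose these probabilities.
3. The adversary sees the proposals. The processes then communicate and decide, with the adversary controlling the faulty ones.
4. Everyone learns whether the decision was correct, and hence learns $y_t$.

The knowledge given to the adversary is the same as in the experiments of [GBB11]. An algorithm must always satisfy agreement and termination, and it may depend on $n,f,d$ and $T$. A *mistake* is an iteration in which the common decision differs from $y_t$.

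**Definition 1** *(Optimal Number of Mistakes) $M=M(n,f,d,T)$ is the infimum over deterministic algorithms of the supremum over adversaries of the expected number of mistakes in $T$ iterations.*

Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\delta$ | $2d$ | $r$ | Fault ratio $f/(n-f)$ |
| $m$ | $\ln(1+r)/\ln(1+\delta)$ | $\Lambda$ | $\ln(n\delta^2/\ln T)$ |
| $W_k$ | Sum of $k$ independent fair signs | $W_k^{\eta}$ | Sum of $k$ independent signs of mean $\eta$ |

**Definition 2** *(Regimes) We consider two kinds of parameter sequences.*

- *Fixed advantage: $d$ is fixed, $n,T\to\infty$, $\ln T=o(n)$, and $r\to r_\infty>0$, where the limit $m_\infty$ of $m$ is not an integer.*
- *Weak advantage: $m\to\infty$, $\Lambda\to\infty$ and $T\ge m^3$.*

The condition $\Lambda\to\infty$ says that $nd^2$ is much larger than $\ln T$. The majority of the non-faulty processes is then very likely to be correct in every iteration, so the mistakes we count are caused by the faults.

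For $0\le\eta\le1$, let
$$I(\eta)=\tfrac{1+\eta}{2}\ln(1+\eta)+\tfrac{1-\eta}{2}\ln(1-\eta)=\sum_{j\ge1}\frac{\eta^{2j}}{2j(2j-1)}.$$
This is the relative entropy of a sign of mean $\eta$ with respect to a fair sign. The series shows that $I(\eta)/\eta^2$ increases from $1/2$ to $\ln2$. Hence $K\,I(m/K)$ decreases continuously from $m\ln 2$ to $0$ as the real number $K$ grows from $m$. Define
$$K^*=\min\{K\ge m:\ K\,I(m/K)\le\Lambda\}.\tag{1}$$
Either $K^*=m$, or equality holds in the constraint. Also
$$\max\{m,\ m^2/(2\Lambda)\}\le K^*\le\max\{m,\ m^2/\Lambda\}.$$
If $\Lambda\ge m\ln2$, then $K^*=m$. If $\Lambda=o(m)$, then $m/K^*\to0$, and so $K^*=(1+o(1))m^2/(2\Lambda)$.

In the weak advantage regime, $(1+\delta)^m=1+r<3/2$ gives $\delta\to0$ and
$$0.8r\le\ln(1+r)\le\delta m\le r,\qquad \ln(1+r)=(1-o(1))\delta m.\tag{2}$$
In this regime we also have $K^*=o(m^2)$, and $f\to\infty$ because $f=r(n-f)\ge 2n\delta^2/3$. Inequalities in asymptotic arguments are meant to hold sufficiently far along the sequence. In particular, we use $\ln(1-\delta^2)\ge-2\delta^2$ when $\delta\to0$.

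## 3 The ABA Algorithm with Binomial Weights

In this section, we describe the algorithm ABA(BW), shown in Figure 1. It keeps the communication steps of [GBB11] and replaces the multiplicative update. Its parameters are an integer $K\ge1$ and a threshold $x\le K$. Define
$$\phi_k(s)=\Pr[s+W_{K-k}\ge x]\quad(0\le k\le K),$$
$$w_k(s)=\phi_{k+1}(s+1)-\phi_{k+1}(s-1)\quad(0\le k<K).$$
Set $w_K(s)=1$. For $k<K$, each weight is zero or a binomial coefficient divided by $2^{K-k-1}$, so the vote can be computed exactly.

```
var
  S: array[1..n] of integer, initially 0;    // scores
  k: integer, initially 0;                   // recorded mistakes

for iteration := 1 to T do
  // Step 1: Exchange proposals
  send own proposal to all;
  V[j] := proposal received from P_j (+1 if missing or invalid);

  // Step 2: Agree on the proposals
  for all j: run deterministic Byzantine Agreement on V[j];

  // Step 3: Vote
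  if (sum over j of w_k(S[j]) * V[j] >= 0) then decided := +1;
  else decided := -1;

  // Step 4: Feedback
  learn the correct value y;

  // Step 5: Additive update after a mistake
  if (decided != y and k < K) then
    for all j: S[j] := S[j] + y * V[j];
    k := k + 1;
endfor;
```
Figure 1: The ABA(BW) Algorithm

Steps 1 and 2 produce a common vector of proposals, using for example the protocol of [PSL80]. Step 3 takes a weighted majority. Steps 4 and 5 maintain a score for each process: its accurate proposals minus its inaccurate ones, counted only in mistaken iterations.

**Theorem 1** *(Agreement & Termination) If $n\ge3f+1$, every iteration of ABA(BW) satisfies agreement and termination. Moreover, $V[i]$ is the proposal of $P_i$ whenever $P_i$ is non-faulty.*

**Proof:** Step 2 terminates with the same $V$ at all non-faulty processes. By validity, it preserves their proposals. The decision and the update depend only on $V$, $S$, $k$ and the common feedback. By induction, these are identical at all non-faulty processes. ■

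## 4 Accuracy Guarantees of the Algorithm

We first show that $K$ mistakes leave only a few processes with high scores. We then show that the non-faulty processes alone are likely to supply more high scores than that.

**Lemma 1** *(Few High Scores) Let $u=\Pr[W_K\ge x]$. If ABA(BW) makes $K$ mistakes, at most $nu$ processes then have score at least $x$.*

**Proof:** For $z=\pm1$ and $k<K$,
$$\phi_{k+1}(s+z)=\phi_k(s)+z\,w_k(s)/2.$$
In a mistaken iteration, $\sum_jw_k(S[j])\,yV[j]\le0$. Therefore $\sum_j\phi_k(S[j])$ never increases. It starts at $nu$, and for $k=K$ it counts the scores that are at least $x$. ■

**Lemma 2** *(Probability of $K$ Mistakes) Let $v=\Pr[W^\delta_K\ge x]$, and suppose $(1+r)u\le(1-\theta)v$ with $0<\theta<1$. Against a static faulty set, ABA(BW) makes $K$ or more mistakes with probability at most $T^K\exp(-\theta^2(n-f)v/2)$.*

**Proof:** Generate the proposals by comparing independent uniform variables with the accuracy probabilities. This gives independent signs $Z'_{i,t}$ of mean exactly $\delta$, with $Z_{i,t}\ge Z'_{i,t}$ for non-faulty $P_i$.

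Fix $n-f$ non-faulty processes. For a fixed set $\tau$ of $K$ iterations, the number of them with $\sum_{t\in\tau}Z'_{i,t}\ge x$ is binomial with mean $(n-f)v$. If there are $K$ mistakes, Lemma 1 shows that for some $\tau$ this number is at most
$$nu=(n-f)(1+r)u\le(1-\theta)(n-f)v.$$
Apply Chernoff's bound and sum over the at most $T^K$ sets $\tau$. ■

### 4.1 Fixed Advantage

Here it suffices to listen to the processes that were accurate in every mistaken iteration.

**Theorem 2** *(Upper Bound, Fixed Advantage) For static faults in the fixed advantage regime, $M\le\lfloor m_\infty\rfloor+o(1)$.*

**Proof:** Take $K=x=\lfloor m_\infty\rfloor+1$. Then $v$ is a positive constant and $v/u=(1+\delta)^K>1+r_\infty$. Lemma 2 applies with a constant $\theta$. The expected number of mistakes is at most $K-1+T^{K+1}e^{-\Omega(n)}$. ■

### 4.2 Weak Advantage

When $m$ is large, too few processes may have perfect records. We choose $K$ and $x$ so that a fraction at least $e^{-\Lambda}$ of all records reach the threshold.

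**Theorem 3** *(Upper Bound, Weak Advantage) For static faults in the weak advantage regime, $M\le(1+o(1))K^*$.*

**Proof:** Fix $0<\gamma<1$, and let $c=1+\gamma$, $x=cm$ and $K=\lceil c^5K^*\rceil$. Note that $K=o(m^2)$.

We first bound $u$ from below. Put $\eta=m/K^*$ and $\eta'=c^2m/K<\eta$. Since $I(\eta)/\eta^2$ is increasing,
$$K\,I(\eta')\le K(\eta'/\eta)^2I(\eta)=c^4\,\frac{K^*}{K}\,K^*I(\eta)\le\Lambda/c.$$
The variable $W_K^{\eta'}$ has mean $c^2m$ and variance $o(m^2)$. By Chebyshev's inequality, it is at least $x$ with probability $1-o(1)$. Applying the data processing inequality for relative entropy to this event gives
$$K\,I(\eta')\ge(1-o(1))\ln(1/u)-\ln2.$$
Since $\Lambda\to\infty$, we obtain $v\ge u\ge e^{-\Lambda}$.

Next we compare $v$ with $u$. For a sequence of $K$ signs with sum $s\ge x$, the ratio of its probabilities under mean $\delta$ and under mean $0$ is
$$(1-\delta^2)^{K/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{s/2}\ge\exp(\delta x-K\delta^2).$$
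By (2), $K\delta^2=(K/m^2)(\delta m)^2=o(\delta m)$ and $1+r\le e^{\delta m}$. Hence
$$(1+r)u/v\le e^{-\gamma\delta m/2}\le1-\gamma\delta m/4.$$

Apply Lemma 2 with $\theta=\gamma\delta m/4$. Using $n-f\ge2n/3$ and $n\delta^2e^{-\Lambda}=\ln T$, the probability of $K$ mistakes is at most $T^{K-\gamma^2m^2/48}\le1/T$. The expected number of mistakes is therefore at most $K$. Finally, let $\gamma\to0$. ■

## 5 Lower Bounds for the ABA Problem

In this section, we show that Theorems 2 and 3 are optimal. The correct values will be independent fair signs, and non-faulty processes will have accuracy exactly $1/2+d$. Faulty processes will run the algorithm faithfully on proposals $y_tZ_{i,t}$ chosen by the adversary.

An iteration is then described by an *outcome* $\omega=(y,z)\in\Omega=\{\pm1\}\times\{\pm1\}^n$. A *transcript* is a sequence of outcomes. Fix a deterministic algorithm. Every execution we consider coincides with a fault-free execution on the same proposals, so the transcript determines the decisions.

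Given the transcript so far, let $E\subseteq\Omega$ be the set of next outcomes on which the algorithm errs. The outcomes $(y,z)$ and $(-y,-z)$ have the same proposals and opposite correct values. Thus $E$ contains exactly half of $\Omega$.

### 5.1 The Adversary

The adversary has parameters $K$ and $1/2\le\pi_0\le\bar\pi<1/(1+\delta)$. It places each process in the non-faulty set $H$ independently with probability $\pi_0$. We ignore the bound $f$ for the moment.

For each process, the adversary keeps a number $\pi_i$, initially $\pi_0$. Call $P_i$ *exposed* if $\pi_i>\bar\pi$. Define
$$b_i=\begin{cases}\delta&\text{if $P_i$ is unexposed and non-faulty,}\\ -\delta\pi_i/(1-\pi_i)&\text{if $P_i$ is unexposed and faulty,}\\ 0&\text{if $P_i$ is exposed.}\end{cases}$$
Then $|b_i|\le\lambda$, where $\lambda=\delta\bar\pi/(1-\bar\pi)<1$.

We use three product distributions on $\Omega$. In each of them, $y$ is a fair sign.

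- Under $\mu$, every $z_i$ has mean $\delta$.
- Under $Q$, each $z_i$ has mean $b_i$.
- $Q'$ is the same as $Q$, except that exposed non-faulty processes have mean $\delta$.

The adversary would like to produce $Q$, but it can only produce $Q'$ directly. It therefore uses rejection sampling. While it has made fewer than $K$ attacks, it acts as follows in each iteration.

1. Having seen $y$ and $(z_i)_{i\in H}$, it draws tentative signs of mean $b_i$ for the faulty processes. The resulting outcome $\omega$ has distribution $Q'$.
2. If $\omega\in E$, it accepts $\omega$ with probability $\min\{1,Q(\omega)/Q'(\omega)\}$. Such an iteration is an *attack*. After an attack, it replaces $\pi_i$ by $\pi_i(1+\delta z_i)$ for every unexposed process.
3. If it does not attack, it gives the faulty processes fresh independent signs of mean $\delta$.

After $K$ attacks it always uses step 3. Every attack is a mistake.

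To respect the bound $f$, the adversary corrupts nobody if its initial sample has more than $f$ faulty processes. With probabilities referring to the unrestricted adversary above, we get
$$M\ge K\big(\Pr[K\text{ attacks occur}]-\Pr[n-|H|>f]\big).\tag{3}$$

### 5.2 The Probability of an Attack

The timing of the attacks may reveal information about $H$. We control this by comparing the execution with experiments whose timing is fixed.

For a fixed set $\tau$ of iterations, let $\Pr_\tau$ denote the following experiment. Sample $H$ as above. In iterations of $\tau$, draw the outcome from $Q$ and update the $\pi_i$ as after an attack. In other iterations, draw the outcome from $\mu$. The numbers $\pi_i$ are functions of $\tau$ and the transcript.

**Lemma 3** *(Blinding) Under $\Pr_\tau$, conditional on the transcript so far, the events $i\in H$ are independent and have probabilities $\pi_i$. If the next iteration is in $\tau$, its outcome is conditionally uniform on $\Omega$.*

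**Proof:** We use induction on the iterations. Outcomes drawn from $\mu$ do not depend on $H$. In an iteration of $\tau$, the likelihood of the outcome factors over the processes, so conditional independence is preserved.

An exposed process contributes a fair sign whether or not it is faulty. An unexposed process contributes the sign $z$ with probability
$$\pi_i\,\frac{1+\delta z}{2}+(1-\pi_i)\,\frac{1-\delta\pi_iz/(1-\pi_i)}{2}=\frac12.$$
By Bayes' rule, its new probability of being non-faulty is $\pi_i(1+\delta z)$. ■

**Lemma 4** *(Domination) Let $\tau\subseteq\{1,\dots,t\}$, and let $A$ be an event determined by $H$ and the first $t$ outcomes. Then*
$$\Pr[A,\text{ and the attacks up to iteration }t\text{ occur exactly at }\tau]\le\Pr\nolimits_\tau[A].$$

**Proof:** Condition on $H$ and the past. The probability of an attack with outcome $\omega$ is at most $\min\{Q(\omega),Q'(\omega)\}\le Q(\omega)$.

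For there to be no attack and outcome $\omega$, the correct value, the non-faulty signs and the fresh signs of step 3 must all match $\omega$. This has probability at most $\mu(\omega)$. Multiply these bounds over the iterations and sum over $A$. ■

Let $a=Q(E)$. This quantity depends on $H$, and under $\Pr_\tau$ it has mean $1/2$. To sum over all $\tau$, we need a strong bound on its lower tail.

For $g:\{\pm1\}^n\to[0,\infty)$, let $N_\lambda g(z')$ be the expectation of $g(z)$ when the $z_i$ are independent with means $\lambda z'_i$. Write $\|g\|_p=(\mathbb E\,g^p)^{1/p}$ under the uniform distribution. Borell's inequality [Bor82] (see also [MOR+06]) implies that, for $q<0<p<1$ and $0\le\lambda\le\sqrt{(1-p)/(1-q)}$,
$$\|N_\lambda g\|_q\ge\|g\|_p.\tag{4}$$

**Lemma 5** *(The Error Set Is Reachable) Let $\kappa=(1-\lambda^2)/(2\lambda^2)$. For every $\tau$, every iteration and every $\alpha>0$,*
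$$\Pr\nolimits_\tau[a<\alpha]\le2^{1/\lambda^2}\alpha^{\kappa}.$$

**Proof:** Condition on the preceding transcript, which fixes $E$ and the $\pi_i$. Let $g(z)$ be the fraction of values $y$ with $(y,z)\in E$. Then $0\le g\le1$ and $\mathbb E\,g\ge1/2$.

Given $H$, draw independent signs $z'_i$ with means $b_i/\lambda$. Then $a=\mathbb E[N_\lambda g(z')\mid H]$. By Lemma 3, the $b_i$ are independent and have mean zero. Averaged over $H$, the vector $z'$ is therefore uniform.

Apply (4) with $p=(1-\lambda^2)/2$ and $q=-\kappa$, for which $(1-p)/(1-q)=\lambda^2$. Since $g^p\ge g$, we have $\|g\|_p\ge2^{-1/p}$. Jensen's inequality now gives
$$\mathbb E\,a^{-\kappa}\le\mathbb E\,(N_\lambda g(z'))^{-\kappa}\le2^{\kappa/p}=2^{1/\lambda^2}.$$
The lemma follows from Markov's inequality. ■

The next lemma gives the cost of waiting for the exposed processes to vote badly.

**Lemma 6** *(Cost of Exposure) Suppose that fewer than $K$ attacks have occurred and at most $R$ processes are exposed. Given $H$ and the past, the next iteration is an attack with probability at least $a^2(1-\delta^2)^R/2$.*

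**Proof:** The probability in question is $\sigma=\sum_{\omega\in E}\min\{Q(\omega),Q'(\omega)\}$. By the Cauchy–Schwarz inequality,
$$a^2\le\sigma\sum_\omega\frac{Q(\omega)^2}{\min\{Q(\omega),Q'(\omega)\}}\le\sigma\Big(1+\sum_\omega\frac{Q(\omega)^2}{Q'(\omega)}\Big).$$
The last sum factors over the coordinates. An exposed non-faulty process contributes $\frac1{2(1+\delta)}+\frac1{2(1-\delta)}=(1-\delta^2)^{-1}$, and every other coordinate contributes $1$. Thus $a^2\le2\sigma(1-\delta^2)^{-R}$. ■

### 5.3 Fixed Advantage

In this regime, the adversary completes its attacks before exposure can interfere.

**Theorem 4** *(Optimal Accuracy, Fixed Advantage) For static faults in the fixed advantage regime, $M\to\lfloor m_\infty\rfloor$.*

**Proof:** Theorem 2 gives the upper bound. For the lower bound, assume $K=\lfloor m_\infty\rfloor\ge1$. Since $m_\infty$ is not an integer, we can fix $\pi_0$ with
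$$(1+r_\infty)^{-1}<\pi_0<(1+\delta)^{-K}.$$
Put $\bar\pi=\pi_0(1+\delta)^{K-1}$. Nobody is exposed while fewer than $K$ attacks have occurred. By the law of large numbers, $\Pr[n-|H|>f]\to0$.

Fix $\gamma>0$. We construct times $t_0=0<t_1<\dots<t_K$, independent of $n$ and of the algorithm, such that $k$ attacks occur by time $t_k$ with probability at least $1-k\gamma$.

Given $t_k$, choose $\alpha>0$ with $2^{t_k}2^{1/\lambda^2}\alpha^\kappa\le\gamma/2$. Let $\ell=\lceil4/(\gamma\alpha^2)\rceil$ and $t_{k+1}=t_k+\ell$. For $t>t_k$, let $B_t$ be the event that exactly $k$ attacks precede iteration $t$ and all of them occur by time $t_k$. It suffices to show that $B=B_{t_{k+1}+1}$ has probability at most $\gamma$.

Consider $t_k<t\le t_{k+1}$. Summing Lemmas 4 and 5 over $\tau\subseteq\{1,\dots,t_k\}$ gives
$$\Pr[B_t,\text{ and }a<\alpha\text{ in iteration }t]\le\gamma/2.$$
Since $B\subseteq B_t$, Lemma 6 with $R=0$ gives
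$$\Pr[B_t,\text{ and iteration }t\text{ is an attack}]\ge\tfrac{\alpha^2}{2}\big(\Pr[B]-\gamma/2\big).$$
These $\ell$ events are disjoint. Hence $\Pr[B]\le\gamma/2+2/(\alpha^2\ell)\le\gamma$.

Eventually $T\ge t_K$, so (3) gives $M\ge K(1-K\gamma-o(1))$. Let $\gamma\to0$. ■

### 5.4 Weak Advantage

By Lemma 6, the adversary can afford of order $\ln T/\delta^2$ exposed processes. This is a fraction of order $e^{-\Lambda}$ of the system, the same fraction that appeared in Theorem 3.

**Theorem 5** *(Optimal Accuracy, Weak Advantage) For static faults in the weak advantage regime, $M=(1+o(1))K^*$.*

**Proof:** Theorem 3 gives the upper bound. Fix $0<\gamma<1/4$, and set
$$c=1-3\gamma,\quad K=\lfloor c^3K^*\rfloor,\quad\pi_0=(1+r)^{-(1-\gamma)},\quad\bar\pi=(1+r)^{-\gamma}.$$
Implied constants may depend on $\gamma$. By (2),
$$\lambda=\frac{\delta}{(1+r)^\gamma-1}\le\frac{\delta}{\gamma\ln(1+r)}=O(1/m).$$
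In particular $\lambda<1$, so the parameters are admissible. Also
$$\frac fn-(1-\pi_0)=\frac{(1+r)^\gamma-1}{1+r}\ge0.8\gamma\,\frac fn.$$
Since $f\to\infty$, Chebyshev's inequality gives $\Pr[n-|H|>f]\to0$.

Let $R=\ln T/(24\delta^2)$. Call an iteration *good* if, at its start, at most $R$ processes are exposed and $a\ge T^{-1/12}$.

*Few processes are exposed.* Fix $\tau$ with $|\tau|\le K$. By Lemma 3, under $\Pr_\tau$ the signs $Z_{i,t}$ with $t\in\tau$ are independent and fair. Since $1+\delta z\le e^{\delta z}$, process $P_i$ becomes exposed only if a partial sum of its signs exceeds
$$\ln(\bar\pi/\pi_0)/\delta=(1-2\gamma)\ln(1+r)/\delta\ge cm.$$

If $K<cm$, this is impossible. Otherwise $K^*>m$, and so $K^*I(\eta)=\Lambda$ for $\eta=m/K^*$. Put $\eta'=cm/K\in[\eta,1]$. By the maximal form of Chernoff's bound, a partial sum reaches $cm$ with probability at most $\exp(-K\,I(\eta'))$. Moreover,
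$$K\,I(\eta')\ge K(\eta'/\eta)^2I(\eta)=c^2\,\frac{K^*}{K}\,\Lambda\ge\Lambda/c.$$

The number of exposed processes is therefore dominated by a binomial variable with mean
$$ne^{-\Lambda/c}=24R\,e^{\Lambda-\Lambda/c}=o(R).$$
By Chernoff's bound, it exceeds $R$ with probability at most $2^{-R}$. Since $1/\delta\ge m$, this is $T^{-\Omega(m^2)}$.

*All iterations are good.* Since $T\to\infty$ and $\lambda=O(1/m)$, Lemma 5 gives
$$\Pr\nolimits_\tau[a<T^{-1/12}]\le\big(2T^{-1/48}\big)^{1/\lambda^2}=T^{-\Omega(m^2)}.$$
There are $T$ iterations, and at most $(T+1)^K\le T^{2K}$ possible sets of earlier attacks. By Lemma 4, the real execution has an iteration that is not good with probability at most $T^{2K+1-\Omega(m^2)}$. This tends to zero because $K=o(m^2)$.

*The attacks finish in time.* Let $G$ count the good iterations that start with fewer than $K$ attacks made. By Lemma 6, each is an attack with conditional probability at least
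$$\tfrac12\,T^{-1/6}e^{-2\delta^2R}=\tfrac12\,T^{-1/4}.$$
There are at most $K\le m^2\le T^{2/3}$ attacks, so $\mathbb E\,G\le2T^{11/12}$. If all iterations are good and fewer than $K$ attacks occur, then $G=T$. By Markov's inequality, this has probability $o(1)$.

Thus $K$ attacks occur with probability $1-o(1)$. Apply (3) and let $\gamma\to0$. ■

For example, take $f=\lfloor n/4\rfloor$, $d=n^{-1/4}$ and $T=n$. Then
$$M=(1+o(1))\,\frac{\ln^2(4/3)}{4}\cdot\frac{\sqrt n}{\ln n}.$$
Extending the horizon to $T=\lceil\exp(n^{1/4})\rceil$ asymptotically doubles this number.

*Remark (Randomized Algorithms):* Half of the lower bounds in Theorems 4 and 5 holds for randomized algorithms, even with a common coin hidden from the adversary. Define $E$ as the set of next outcomes on which the algorithm errs with probability at least $1/2$ over its coins. This set contains at least one of $(y,z)$ and $(-y,-z)$, which is all that Lemma 5 needs. The proofs again produce $K$ attacks with the stated probabilities. The transcript and the attack times are independent of the algorithm's coins, so each attack contributes at least $1/2$ to the expected number of mistakes.

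## 6 ABA with a Growing Faulty Set

Section 5 of [GBB11] mentions systems in which more processes become Byzantine over time. We now let the adversary corrupt processes at any time, up to $f$ in total. It can then corrupt some of the processes with good records instead of waiting for them to vote badly.

**Theorem 6** *(Adaptive Corruptions) In the weak advantage regime with adaptive corruptions, the optimal expected number of mistakes is $\Theta(m^2)$, for both deterministic and randomized algorithms.*

**Proof:** Let $\rho=f/n<1/3$. By (2), $\rho/\delta=\Theta(m)$.

*Lower bound.* Let $K=\lfloor(\rho/(4\delta))^2\rfloor\le T$ and $\pi_0=\bar\pi=1/(1+\delta)$. Sample $H$ and the correct values as in Section 5. In each of the first $K$ iterations, give each faulty process an independent sign of mean $-\delta\pi_i/(1-\pi_i)\ge-1$. Then compute $\pi'_i=\pi_i(1+\delta Z_{i,t})$ for every $i$. If $\pi'_i>\bar\pi$ and $P_i$ is non-faulty, corrupt it with probability $1-\bar\pi/\pi'_i$. Finally, set $\pi_i=\min\{\pi'_i,\bar\pi\}$.

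The calculation in Lemma 3 shows that $\pi_i$ remains the conditional probability that $P_i$ is non-faulty, and that each outcome is conditionally uniform. Hence any algorithm makes $K/2$ expected mistakes in these iterations.

It remains to count the corruptions. After $K$ iterations,
$$1-\pi_i\le-\ln\pi_i=\ln(1+\delta)+\max_{0\le j\le K}\Big(-\sum_{t=j+1}^K\ln(1+\delta Z_{i,t})\Big).$$
Use $\ln(1+\delta z)\ge\delta z-\delta^2$ and Doob's $L^2$ inequality for sums of fair signs. The probability that $P_i$ is faulty at the end is then at most
$$\delta+2\delta\sqrt K+K\delta^2\le0.6\rho.$$
The processes evolve independently and $f\to\infty$, so the budget $f$ is exceeded with probability $o(1)$. An adversary that stops before exceeding it still forces $(1/2-o(1))K=\Omega(m^2)$ expected mistakes.

*Upper bound.* Run ABA(BW) with $x=0$ and with the least odd $K=2j+1$ such that $\delta\sqrt K\ge5e^9\rho$. Then $K=O(m^2)$ and $u=1/2$. For $0\le\eta\le\delta$,
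$$\frac{d}{d\eta}\Pr[W_K^\eta\ge0]=\frac K2\binom{2j}{j}4^{-j}(1-\eta^2)^j\ge\frac{\sqrt K}{4}\,e^{-K\delta^2}.$$
If $K\delta^2\le9$, integration gives $v\ge1/2+5\rho/4$. If $K\delta^2>9$, Hoeffding's inequality gives $v\ge1-e^{-9/2}>1/2+5\rho/4$.

Define the signs $Z'_{i,t}$ of Lemma 2 for all $n$ processes. At most $f$ processes are ever corrupted. By Lemma 1, $K$ mistakes therefore imply that, for some set $\tau$ of $K$ iterations, at most $n/2+f\le n(v-\rho/4)$ processes have $\sum_{t\in\tau}Z'_{i,t}\ge0$.

By Hoeffding's inequality and a union bound, this has probability at most $T^Ke^{-n\rho^2/8}$. Since $n\rho^2=(\rho/\delta)^2e^\Lambda\ln T$ and $\Lambda\to\infty$, the probability is at most $1/T$. The expected number of mistakes is at most $K$. ■

## 7 Conclusion and Future Work

We have determined the optimal number of mistakes for deterministic ABA algorithms under probabilistic accuracy, in two asymptotic regimes and against a static, fully informed adversary. With a fixed advantage, each factor $1+2d$ in $n/(n-f)$ costs one mistake. With a weak advantage, the optimum is $(1+o(1))K^*$ and also depends on the size of the system and the length of the execution. Binomial weights attain both bounds. In the weak advantage regime, adaptive corruptions raise the optimum to $\Theta(m^2)$.

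Several questions remain. Our bounds for randomized algorithms leave a factor of two, and we have not found the leading constant for adaptive corruptions. We have not treated horizons with $\ln T$ of order $nd^2$ or larger, where even the majority of the non-faulty processes begins to err. It would also be useful to attain the optimal constant without knowing $d$ and $T$.
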